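\documentclass{article}
\usepackage{amsmath,amssymb,booktabs,indentfirst}
\usepackage[margin=1.1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Storage Threshold for Updatable Linear Regression\\ with Missing Response and Rare Precise Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Lin \& Wang (2023) give an updatable estimator for streams with missing response, state its oracle property for any number of batches, and propose an extension to batch-specific dispersion. We show that with batch-specific dispersion the oracle property can require polynomial storage, and we find the exponent. The model is Gaussian linear regression with an intercept and $p-1\ge1$ covariates whose density among respondents is bounded above and below on a cube. A random set of precise batches has dispersion equal to a sufficiently high power of $1/N$, and the other batches have dispersion one. On average $N$ responses are observed, of which $m$ are precise, where $(\log N)^4\le m\le N^c$ and $c<1/(4p)$. If each batch has one record, or if the response rate is $o(1/m)$, then up to powers of $\log N$ the storage threshold is
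\[
\sqrt N\,m^{-1-1/\gamma_p}\ \text{bits},\qquad \gamma_p=p\{1-(1-1/p)^p\}.
\]
Above it, a one-pass estimator is asymptotically equivalent to the oracle that knows every dispersion. Below it, no one-pass estimator improves on the worst-case rate of unweighted least squares. If batches have at least two records and the response rate is of larger order than $1/m$, then $O(\log^4N)$ bits suffice.
\end{abstract}

\noindent{\it\textbf{Keywords}}: Streaming data; Missing response; Heterogeneous dispersion; Memory lower bound; Radon transform.

\section{Introduction}

An online updating method reads each batch of data once and passes on only a summary. In regular parametric models this need not cost any first-order accuracy. Schifano et al.\ (2016) obtained such a result with a limit on the number of batches, and Luo \& Song (2020) relaxed the limit. Zhang, Lin \& Wang (2023) treated generalized linear models with response missing at random. Their estimator stores a fixed number of derivative arrays, and their Theorem 3 gives it the limit law of the full-data estimator however finely the stream is divided. They also proposed, without a corresponding theorem, a procedure for heterogeneous streams. Their first example lets every batch have its own dispersion.

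Regression with many unknown variances goes back to Neyman \& Scott (1948). Chierichetti et al.\ (2014) considered a common mean with one observation per variance. Liang \& Yuan (2020) introduced the subset-of-signals model, in which an unknown subset of the observations is precise. Its rate was settled up to logarithms by Compton \& Valiant (2024); see also Han et al.\ (2026). Pensia et al.\ (2022) and Compton \& Schramm (2026) studied the regression version. In these works the whole sample remains available.

For limited storage, the closest earlier result concerns the needle problem (Andoni et al., 2008; Crouch et al., 2016). A stream of length $M$ is uniform on a large alphabet, except that one symbol may be planted about $m$ times. Lovett \& Zhang (2023) showed that detection needs order $M/m^2$ bits up to a logarithm, and Braverman et al.\ (2024) removed the logarithm. Garg et al.\ (2026) treated further planted structures. Other memory lower bounds cover regression and noisy parities in growing dimension (Sharan et al., 2019; Garg et al., 2021) and nonparametric regression (Quan \& Lin, 2022). In regression with $p$ coefficients, precise records lie near a hyperplane. Any $p$ generic records fit a hyperplane exactly, so the evidence is carried by sets of $p+1$ records, whereas a needle is revealed by a pair. We know of no earlier sharp storage bound for this problem.

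This paper finds the storage that the oracle property requires in a Gaussian case of the dispersion example of Zhang et al.\ (2023). There are $p\ge2$ coefficients and two dispersion levels, whose ratio is a high power of the expected number $N$ of observed responses. The expected number $m$ of precise responses lies between $(\log N)^4$ and $N^c$, with $c<1/(4p)$. Put
\begin{equation}\label{threshold}
S_*=\frac{\sqrt N}{m^{1+1/\gamma_p}},\qquad \gamma_p=p\{1-(1-1/p)^p\}.
\end{equation}
Under the conditions in Section 2.2 we prove the following.
\begin{itemize}
\item[(a)] An explicit updatable estimator has the oracle property with $S_*(\log N)^{O(1)}$ bits.
\item[(b)] Suppose that batches have one record, or that the response rate is $o(1/m)$. With $S_*/(\log N)^{C}$ bits, for a suitable constant $C$, no updatable estimator improves on the worst-case rate $N^{-1/2}$ of unweighted least squares. The oracle is better by a power of $N$.
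\item[(c)] If batches have at least two records and the response rate is of larger order than $1/m$, then $O(\log^4N)$ bits suffice. Thus missingness alone can raise the storage from polylogarithmic to polynomial.
\end{itemize}
Result (b) is the main one. At $p=1$, formula (\ref{threshold}) reduces to the needle bound for a stream of length $\sqrt N$. For $p\ge2$ it is larger by the factor $m^{1-1/\gamma_p}$. The proof truncates the likelihood ratio at order $p$, using a different time scale at each order. It then shows that, for the remaining terms, an arbitrary summary does little better than a selection of raw records. The best selection is controlled by a discrete form of the Radon transform inequality of Oberlin \& Stein (1982).

Section 2 presents the estimator and the matching bounds. Section 3 treats batches with two observed responses, Section 4 evaluates the exponent, and Section 5 concludes. The proofs are in the Appendix.

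\section{Updatable estimation with limited storage}
\subsection{Methodology}

The stream has $K$ batches of $n$ records, where $n\ge1$ and $p\ge2$ are fixed. A record in batch $j$ satisfies
\[
Y=X^\top\beta+\sqrt{\phi_j}\,e,\qquad X=(1,\xi^\top)^\top\in\R^p,\qquad e\sim N(0,1).
\]
The covariate is always observed. The response is observed when $\delta=1$, and $P(\delta=1\mid X)=\pi(X)$. The triples $(X,\delta,e)$ are i.i.d., with $e$ independent of $(X,\delta)$. The dispersions $\phi_j$ are not observed. A batch and its records are \emph{precise} if $\phi_j=\sigma^2$ and \emph{ordinary} if $\phi_j=1$. A batch is precise with probability $m/N$, where
\[
q=P(\delta=1),\qquad N=nKq.
\]
Write $\ell=\log N$ and $\gamma=\gamma_p$. Limits are taken as $N\to\infty$, and $\pi$, $m$ and $\sigma$ may vary with $N$. The \emph{oracle} $\hat\beta^*$ is least squares on all observed records with the true weights $1/\phi_j$.

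An \emph{updatable estimator with storage $S$} keeps a summary with at most $2^S$ possible values. Each new summary is a measurable function of the previous summary, the whole current batch, the batch index and a random seed independent of the data. The estimate is a function of the last summary and the seed. These functions may use every feature of the model except $\beta$ and the realized dispersions. In particular, they may use the true propensity. Work within a batch is unrestricted. A fixed collection of arrays, kept to $O(\ell)$ digits, has $S=O(\ell)$.

We now describe the estimator. Stored records are rounded to multiples of $\sigma/N$. Call $p+1$ observed records \emph{aligned} if some coefficient vector of norm at most one fits their rounded values with all absolute residuals at most $2\ell\sigma$. The first observed record of a batch, if there is one, is its \emph{leading record}. Put $N_0=\lfloor N/\ell\rfloor$ and $R=\ell/\sqrt N$. For $1\le j\le p+1$ define
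\[
\theta_j=(\ell^3/m)^{\{1-(1-1/p)^{p+1-j}\}/\gamma},\qquad
w_j=\Big\lceil\frac{\ell N}{m\theta_j^{p-1}}\Big\rceil .
\]
The $\theta_j$ increase to $\theta_{p+1}=1$, and
\begin{equation}\label{theta}
\theta_1^p=\ell^3/m,\qquad \theta_j^p/\theta_{j+1}^{p-1}=(\ell^3/m)^{1/\gamma}\quad(1\le j\le p).
\end{equation}

{\it Step 1}: Compute the least squares estimate $\tilde\beta$ from the first $N_0$ leading records.

{\it Step 2}: From the next $N_0$ leading records, assign a separate segment of length $\lfloor N_0\theta_1/3\rfloor$ to each multiple $u$ of $\theta_1R$ in $[-R,R]$. Begin each segment with an empty buffer. For $j=1,\dots,p$, a record satisfying
\begin{equation}\label{window}
|\xi|_\infty\le\theta_j,\qquad |Y-X^\top\tilde\beta-u|\le(p+1)\theta_jR
\end{equation}
stays in the buffer during the next $pw_{j+1}$ leading records. Test each arrival for alignment with every $p$ buffered records. At the first success, keep those $p$ records permanently as \emph{anchors}.

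{\it Step 3}: In the remaining batches, accumulate $XX^\top$ and $XY$ over the observed records that are aligned with the anchors. Return the resulting least squares estimate $\hat\beta$.

The procedure returns zero if it finds no anchors, meets a singular matrix or exceeds its storage. In Step 2, $u$ is a guess at the error in the intercept. A narrow window admits few ordinary records, so its contents can be held until a precise record enters the next wider window. By (\ref{theta}), all $p$ windows have the same order of storage cost.

\subsection{Theoretical properties}

We use the following conditions.\\
C1. $|\beta|\le1$. Given $\delta=1$, the density of $\xi$ lies between $c_0$ and $1/c_0$ on $[-1,1]^{p-1}$ and vanishes elsewhere, for a fixed $c_0>0$.\\
C2. The $\phi_j$ are i.i.d.\ and independent of all $(X,\delta,e)$. They equal $\sigma^2$ with probability $m/N$ and $1$ otherwise, where $\sigma=N^{-A}$ for a fixed $A\ge2p+3$.\\
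C3. $\ell^4\le m\le N^c$ for a fixed $c<1/(4p)$.

Condition C1 allows the propensity to depend on the covariates. Condition C2 makes the precise records easy to recognize when all data are kept, as Lemma 1 shows. The upper limit in C3 controls a remainder in the lower bound. Let $Q=E(XX^\top\mid\delta=1)$.

\medskip
\textbf{Lemma 1.} Under C1--C3, with probability tending to one uniformly in $\beta$, the aligned sets are exactly the sets of $p+1$ precise observed records.

\medskip
\textbf{Theorem 2.} Under C1--C3 there is a constant $C$ such that the estimator of Section 2.1, run with storage $S_*\ell^C$, satisfies
\begin{equation}\label{oracle}
\frac{\sqrt m}{\sigma}Q^{1/2}(\hat\beta-\beta)\overset{d}{\to}N(0,I_p),\qquad
\frac{\sqrt m}{\sigma}(\hat\beta-\hat\beta^*)\overset{P}{\to}0,
\end{equation}
uniformly in $|\beta|\le1$.

\medskip
Lemma 1 and Theorem 2 are proved in Appendices A.1 and A.2.

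\medskip
\textbf{Theorem 3.} Assume C1--C3 and $(n-1)mq\to0$. There is a constant $C$ such that, for every sequence of updatable estimators $\check\beta$ with storage at most $S_*\ell^{-C}$ and every positive sequence $t_N\to0$,
\[
\inf_{|\beta|\le1}P_\beta\big(\sqrt N\,|\check\beta-\beta|\le t_N\big)\to0 .
\]

The proof occupies Appendices A.3 and A.4.

\medskip
\textbf{Remark 1.} Unweighted least squares attains the rate $N^{-1/2}$ with $O(\ell)$ bits. Under the conditions of Theorem 3, more storage does not improve this rate until it is within a power of $\ell$ of $S_*$. The rate then drops to $N^{-A}m^{-1/2}$. The estimator in Theorem 2 does not know the dispersions either, so the loss is due to storage alone.

\medskip
\textbf{Remark 2.} When $n=1$, Theorem 3 allows propensities bounded away from zero, as in Zhang et al.\ (2023). Their oracle property for arbitrarily many batches therefore cannot be extended to their dispersion example by any estimator with polylogarithmic storage. This does not contradict their theorem, which concerns homogeneous streams. The probability in Theorem 3 is an average over the dispersions, so every such estimator also fails on some fixed dispersion sequence with of order $m$ precise responses.

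\section{Extension to batches with two observed responses}

The condition $(n-1)mq\to0$ says that, with high probability, no precise batch retains two responses. When many precise batches do, they can be recognized directly, because an ordinary batch rarely has two very small residuals. Compton \& Valiant (2024) used a second coordinate in a similar way for offline mean estimation.

Replace Step 2 by the following. Read the next $\lceil K/\sqrt{mq}\,\rceil$ batches. When a batch has at least two observed records and the first two satisfy $|Y-X^\top\tilde\beta|\le(p+1)R$, store this pair, up to a total of $\lfloor\ell^3\rfloor$ pairs. Then take as anchors $p$ members of any aligned set in the buffer.

\medskip
\textbf{Theorem 4.} Assume C1--C3, $n\ge2$ and $mq\to\infty$. The modified estimator satisfies (\ref{oracle}) with storage $O(\ell^4)$.

\medskip
The proof is in Appendix A.5. For $n\ge2$, Theorems 3 and 4 place the change from polynomial to polylogarithmic storage at response rates of order $1/m$. The two regimes can have the same $N$, the same $m$ and the same oracle variance.

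\section{Numerical illustration}

Table 1 evaluates the exponent. The entries come from (\ref{threshold}), and no simulation is involved. For a straight line, $S_*=\sqrt N/m^{5/3}$. With $m=N^{1/10}$, for example, the threshold is $N^{1/3}$ bits although only two coefficients are estimated. As $p$ increases, $\gamma_p/p$ tends to $1-1/\mathrm e$.

\begin{table}[htbp]
\centering
\caption{The exponent of $1/m$ in $S_*$ and the range covered by C3.}
\begin{tabular}{lccccc}
\toprule
$p$&2&3&4&5&10\\
\midrule
$\gamma_p$&1.500&2.111&2.734&3.362&6.513\\
$1+1/\gamma_p$&1.667&1.474&1.366&1.297&1.154\\
Upper limit for $c$&1/8&1/12&1/16&1/20&1/40\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and future works}

In a linear model of fixed dimension, batch-specific dispersion can make short summaries insufficient for the oracle property. Under C1--C3, when precise batches retain at most one response, we determined the necessary storage up to logarithmic factors.

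Three questions remain open here. We have not determined the threshold for $m\ge N^{1/(4p)}$, and we do not expect (\ref{threshold}) to hold for every $m$. Our estimator uses two widely separated dispersion levels in random order, so arbitrary dispersion sequences may need more storage. Finally, we have not treated non-Gaussian responses or other links.

\section*{Appendix A}

Constants $C$ may depend on $p,n,c_0,A$ and $c$. The notation $x\lesssim y$ means $x\le C\ell^Cy$. Put $d=p-1$. For an observed record and any unit vector $u\in\R^p$,
\begin{equation}\label{smallball}
P(|u^\top X|\le t)\le Ct .
\end{equation}
Indeed, if the last $d$ coordinates of $u$ have norm at least $1/(4\sqrt p)$, then $u^\top X$ has a bounded density. Otherwise $|u^\top X|\ge1/2$.

\subsection*{A.1. Proof of Lemma 1}

With probability tending to one there are at most $2N$ observed records, and all have $|e|\le\ell$. The true $\beta$ then shows that any $p+1$ precise records are aligned.

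Condition on the indicators and dispersions, and take $p+1$ observed records of which the first is ordinary. If they are aligned, their unrounded residuals from some coefficient vector are at most $3\ell\sigma$. The determinant with rows $(X_i^\top,Y_i)$ is then at most $C\ell\sigma$ in absolute value. Given everything except $Y_1$, this determinant is normal with standard deviation $J=|\det(X_2,\dots,X_{p+1})|$.

Now $J$ is the product of the distances of successive vectors from the span of their predecessors. Hence (\ref{smallball}) gives $EJ^{-1/2}\le C$. The probability of alignment is at most $E\min(1,C\ell\sigma/J)\le C\sqrt{\ell\sigma}$. A union bound finishes the proof, since $N^{p+1}\sqrt{\ell\sigma}\to0$. \done

\subsection*{A.2. Proof of Theorem 2}

With probability tending to one there are at least $N/(2n)>2N_0$ leading records. Given the indicators, they are i.i.d.\ and each is precise with probability $m/N$. Step 1 gives $|\tilde\beta-\beta|=O_p(\sqrt{\ell/N})$. We may therefore assume that $|\tilde\beta-\beta|\le R$.

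There are at most $3/\theta_1$ guesses $u$, and one of them is within $\theta_1R$ of the first coordinate of $\beta-\tilde\beta$. In its segment, a precise record with $|\xi|_\infty\le\theta_j$ and $|e|\le\ell$ satisfies (\ref{window}), because
\[
\theta_1R+\sqrt d\,\theta_jR+\ell\sigma\le(p+1)\theta_jR .
\]
Let $i_0$ be the time just before this segment. For $1\le j\le p+1$, let $i_j$ index the first precise leading record after $i_{j-1}$ with $|\xi|_\infty\le\theta_j$. Then $P(i_j-i_{j-1}>w_j)\le\exp(-c_0\ell)$. By (\ref{theta}), $w_1\sim N\theta_1/\ell^2$, so $\sum_jw_j$ is less than the segment length. Also $w_{j+1}+\dots+w_{p+1}\le pw_{j+1}$. Thus, with probability tending to one, records $i_1,\dots,i_p$ are in the buffer when record $i_{p+1}$ arrives. By Lemma 1, anchors are found and they are precise.

In any segment, a record satisfies (\ref{window}) with probability at most $C\theta_j^d(\theta_jR+m/N)$. The number that do so among $pw_{j+1}$ consecutive records is binomial, with mean at most
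\[
C\ell\,\frac{\theta_j^d}{\theta_{j+1}^d}\Big(\frac{\theta_jRN}{m}+1\Big)
\le C\ell\Big\{\Big(\frac{\ell^3}{m}\Big)^{1/\gamma}\frac{\ell\sqrt N}{m}+1\Big\}\lesssim S_* .
\]
Since $S_*\ge N^{1/4}$, Chernoff's inequality and a union bound show that the buffer holds $\lesssim S_*$ records at all times, with probability tending to one. Each record, time stamp and running sum takes $O(\ell)$ bits.

By Lemma 1, Step 3 is least squares on exactly the precise records that arrive after Step 2, apart from a rounding error $O_p(\sigma/N)$. There are $m\{1+o_p(1)\}$ such records. Condition on all covariates, indicators and dispersions. This least squares estimator and the oracle are both normal and unbiased, with covariance $\sigma^2m^{-1}\{Q^{-1}+o_p(1)\}$; for the oracle we use $N\sigma^2/m\to0$. The oracle is the best linear unbiased estimator, so the covariance of their difference is the difference of their covariances. This is $o_p(\sigma^2/m)$, which proves (\ref{oracle}). \done

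\subsection*{A.3. A lower bound for a planted hyperplane}

Let $\nu$ be the law of $z=(\xi,y)$, where $\xi$ has the density in C1 and $y$ is independent and uniform on $[-1/2,1/2]$. Write $x=(1,\xi^\top)^\top$. Let $B\subset\R^p$ be the centered ball of radius $1/(4\sqrt p)$, so that $|x^\top\vt|\le1/4$ for $\vt\in B$. The average of $FH$ over $B$ is written $\langle F,H\rangle$.

Take numbers $\eps,\rho,s$ and a stream length $M$. Put $r=\ell\rho\eps^{-\gamma}$ and assume
\begin{equation}\label{range}
M\le\sqrt N,\qquad \rho\ge N^{-1/2},\qquad N^{-A}\le s\le r\le\eps\le\tfrac14,\qquad M\rho\le\eps^{-\gamma}.
\end{equation}
Let $a$ be the $N(0,s^2)$ density conditioned on $[-r,r]$, and let $b$ be the uniform density on $[-r,r]$. Define
\[
h_\vt(z)=(a-b)(y-x^\top\vt).
\]
Then $\int h_\vt\,d\nu=0$ and $\int|h_\vt|\,d\nu\le2$. Since $\rho\le r$, the measure $(1+\rho h_\vt)\nu$ is a probability law.

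Consider summaries $G_t=\Psi_t(G_{t-1},z_t)$, $1\le t\le M$, with deterministic maps, constant $G_0$ and at most $2^S$ values each. Let $P_\vt$ and $P_\circ$ be the laws of $G_M$ when the $z_t$ are i.i.d.\ from $(1+\rho h_\vt)\nu$ and from $\nu$, respectively.

\medskip
\textbf{Proposition A.} Under (\ref{range}), if $S\le\eps/\rho$, then
\[
\frac1{|B|}\int_B\|P_\vt-P_\circ\|_{TV}\,d\vt\ \lesssim\ M\rho\,\eps^\gamma+\eps+\sqrt\rho\;\eps^{1/2-3\gamma/2-(p-1)(p-\gamma)} .
\]

We first prove four lemmas. In the rest of this subsection, the $z_i$ are i.i.d.\ from $\nu$. The first lemma separates a sum into its largest terms and a Gaussian part, in the spirit of Montgomery-Smith (1990).

\medskip
\textbf{Lemma A1.} Let $(\zeta_{v,i})_{v\in\mathcal V}$, for $i$ in a finite set, be independent centered random vectors. Suppose that $\log|\mathcal V|\le L$ for an integer $L\ge1$, and that $\sum_iE\zeta_{v,i}^2\le V$ for every $v$. Put $Z=\max_v\max_{|I|\le L}\sum_{i\in I}|\zeta_{v,i}|$. Then
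\[
E\max_v\Big|\sum_i\zeta_{v,i}\Big|\le C\big(\sqrt{LV}+EZ\big).
\]

\emph{Proof.} We may assume $V>0$. Let $\alpha=16EZ/L+\sqrt{V/L}$. We have $\exp\{\min(u,1)\}\le1+u+u^2$ for all real $u$. The maximal inequality for nonnegative supermartingales therefore gives, for each $v$ and each sign,
\[
P\Big\{\max_k\sum_{i\le k}\min(\pm\zeta_{v,i},\alpha)>V/\alpha+\alpha(L+4)\Big\}\le\exp(-L-4).
\]
The union of these events has probability less than $1/16$. Also $P(Z\ge L\alpha)\le1/16$. If $Z<L\alpha$, then for each $v$ fewer than $L$ of the $|\zeta_{v,i}|$ exceed $\alpha$, and their sum is less than $L\alpha$. Hence, with probability at least $7/8$, all partial sums are bounded in absolute value by $t_0=V/\alpha+\alpha(2L+4)$.

The Hoffmann-J{\o}rgensen inequality (Ledoux \& Talagrand, 1991,Proposition 6.8) applies to independent vectors in a normed space. It states that if the largest norm of a partial sum exceeds $t_0$ with probability at most $1/8$, then its expectation is at most $8t_0$ plus $8$ times the expected largest norm of a summand. In the maximum norm every summand is at most $Z$, so the result follows. \done

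Put $\Gamma_1(\Delta)=1/(s+|\Delta|)$ and $\Gamma_0(\Delta)=\Gamma_1(\Delta)\min(1,r/|\Delta|)$. For a bounded function $F$ on $B$, let
\[
\mathcal E(F)=\int_B\!\int_B|F(\vt)F(\vt')|\,\Gamma_0(\vt-\vt')\,d\vt\,d\vt' .
\]

\textbf{Lemma A2.} We have
\[
\int|h_\vt h_{\vt'}|\,d\nu\le C\Gamma_1(\vt-\vt'),\qquad
\int\langle F,h(z)\rangle^2\,d\nu(z)\le C\mathcal E(F),\qquad
\int_{|\Delta|\le1}\Gamma_0(1+\rho\Gamma_1)^{p-1}d\Delta\lesssim r .
\]

\emph{Proof.} The measure $\nu$ is at most a constant times the product of the standard normal law for $\xi$ and Lebesgue measure for $y\in\R$. The first two integrands are nonnegative, so we may integrate against this larger measure.

Write $\vt-\vt'=\Delta=(\Delta_0,\Delta_*)$ and $v=|\Delta_*|$. Let $\varphi_v$ be the $N(0,v^2)$ density, or a point mass if $v=0$. Under the larger measure, the integral of $h_\vt h_{\vt'}$ equals $(g*\varphi_v)(\Delta_0)$, where $g=(a-b)*(a-b)$. The same formula with $|a-b|$ gives the integral of $|h_\vt h_{\vt'}|$.

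Suppose that two functions have bounded $L^1$ norms and are bounded by $C/(s_1+|t|)$ and $C/(s_2+|t|)$. Their convolution is bounded by $C/s_1$ and by $C/s_2$. It is also bounded by $C/|t|$, because one of the two arguments has size at least $|t|/2$. Now $|a-b|(t)\le C/(s+|t|)$ and $\varphi_v(t)\le C/(v+|t|)$. Both integrals are therefore at most $C\Gamma_1(\Delta)$ in absolute value. This proves the first claim.

The function $g$ has integral zero, $L^1$ norm at most $4$ and support in $[-2r,2r]$. Moreover $|\varphi_v'(t)|\le C/(v+|t|)^2$. For $|\Delta|\ge8r$ it follows that
\[
|(g*\varphi_v)(\Delta_0)|=\Big|\int g(u)\{\varphi_v(\Delta_0-u)-\varphi_v(\Delta_0)\}du\Big|\le Cr/|\Delta|^2 ;
\]
if $v=0$ the left side vanishes. Thus $|(g*\varphi_v)(\Delta_0)|\le C\Gamma_0(\Delta)$ for all $\Delta$. Expanding the square proves the second claim.

The last integrand is at most $C(\Gamma_0+\rho^{p-1}\Gamma_1^p)$. In dimension $p\ge2$ we have $\int\Gamma_0\le Cr\ell$ and $\int\Gamma_1^p\le C\ell$. Finally, $\rho^{p-1}\le r$. \done

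Define time scales by $T_p=1$ and $T_{j-1}=(T_j/\eps)^{1-1/p}$. Explicitly, $T_j=\eps^{-(p-1)\{1-(1-1/p)^{p-j}\}}$. Thus $T_1\ge\dots\ge T_p$, and
\begin{equation}\label{scales}
\frac{\eps}{T_1}=\eps^\gamma,\qquad
T_j^{1/p}\eps^{1-1/p}=\frac{T_j}{T_{j-1}}\quad(j\ge2),\qquad
\Pi:=\prod_{j=1}^pT_j=\eps^{-(p-1)(p-\gamma)} .
\end{equation}
The next lemma bounds the value of keeping raw records, even if they are chosen with hindsight. Part (c) of its proof adapts two classical ideas to a finite sample: the random simplex inequality of Busemann (1953) and the determinant approach to Radon transform estimates (Drury, 1984).

\medskip
\textbf{Lemma A3.} Let $1\le k\le p$. Let $J_1,\dots,J_k$ be fixed disjoint subsets of $\{1,\dots,M\}$ with $\rho|J_j|\le2pT_j$, and let $L_j$ be integers with $\rho L_j\lesssim\eps$. Then
\[
E\max_{I_j\subset J_j,\ |I_j|\le L_j}\ \int_B\prod_{j=1}^k\Big(\rho\sum_{i\in I_j}|h_\vt(z_i)|\Big)d\vt\ \lesssim\ \eps^\gamma T_k+r\Pi .
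\]

\emph{Proof.} (a) \emph{Replacing $|h|$ by $b$.} Expand the product. For a given $k$-tuple, let $\mathbf X$ be its $k\times p$ design matrix and $\mathbf y$ its response vector. If the least singular value of $\mathbf X$ is below $r$, then some row is within $\sqrt k\,r$ of the span of the others. By (\ref{smallball}) this has probability at most $Cr$. Integrating first over the responses, we see that all such tuples in $J_1\times\dots\times J_k$ together contribute at most $Cr\Pi$ in expectation.

Consider any other tuple, and put $\mathcal J=\det(\mathbf X\mathbf X^\top)^{1/2}$. Integration along the fibers of $\vt\mapsto\mathbf X\vt$ gives $\int_B\prod|h_\vt(z_i)|d\vt\le C/\mathcal J$. The integral vanishes unless $|\mathbf y-\mathbf X\vt_0|_\infty\le r$ for some $\vt_0\in B$. In that case, for every $\mathbf u\in[-r,r]^k$, the equation $\mathbf X\vt=\mathbf y-\mathbf u$ has a solution within $2\sqrt k$ of $\vt_0$. The unit ball around this solution lies in the centered ball $B^+$ of radius $2\sqrt p+2$. The same integration now gives $\int_{B^+}\prod b(y_i-x_i^\top\vt)d\vt\ge1/(C\mathcal J)$. It therefore remains to bound
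\begin{equation}\label{smooth}
\int_{B^+}\prod_{j=1}^k\Phi_j(\vt)\,d\vt,\qquad\text{where }\ \Phi_j(\vt)=\rho\sum_{i\in I_j}b(y_i-x_i^\top\vt).
\end{equation}

(b) \emph{A uniform count.} For $n'$ i.i.d.\ points and a class of sets with growth function $\mathcal S$, the relative Vapnik--Chervonenkis inequality states that
\[
P\Big\{\text{some set $H$ has }\ \nu_{n'}(H)-\nu(H)>t\sqrt{\nu_{n'}(H)}\Big\}\le4\mathcal S(2n')\exp(-n't^2/4),
\]
where $\nu_{n'}$ is the empirical measure (Boucheron et al., 2005, Theorem 5.1). Apply it to intersections of $2p$ half-spaces, whose growth function is polynomial, with $n't^2=C\ell$. Outside an event of probability $N^{-2p}$, for all $j$, all $\vt\in\R^p$ and all parallelepipeds $\mathcal P\subset\R^d$,
\begin{equation}\label{count}
\#\{i\in J_j:\ |y_i-x_i^\top\vt|\le r,\ \xi_i\in\mathcal P\}\le C\big(T_j\rho^{-1}r|\mathcal P|+\ell\big).
\end{equation}
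Since $\Phi_j\lesssim\eps/r\le\sqrt N$, the exceptional event contributes $\lesssim r$ to the expectation. From now on assume (\ref{count}).

(c) \emph{An estimate on each hyperplane.} Let $\eta,\eta_1,\dots,\eta_d$ be i.i.d.\ with finite support in $\R^d$, and put $\mathcal D=E|\det(\eta_1,\dots,\eta_d)|$. We claim that the infimum of the volumes of parallelepipeds containing $\eta$ with probability at least $1/2$ is at most $C\mathcal D$.

This is clear if the support does not span $\R^d$. Otherwise $u\mapsto E|u^\top\eta|$ is a norm. A linear map multiplies $\mathcal D$ and all volumes by the same factor, so by John's ellipsoid theorem we may assume that $|u|\le E|u^\top\eta|\le\sqrt d\,|u|$. The expected distance of $\eta$ from any proper subspace is then at least one. Writing the determinant as a product of successive distances gives $\mathcal D\ge1$. By Markov's inequality, the cube $[-2d^{3/2},2d^{3/2}]^d$ has probability at least $1/2$. This proves the claim.

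Fix $(\xi_\circ,y_\circ)\in\R^d\times\R$ and restrict $\Phi_j$ to the hyperplane $\vt=(y_\circ-\xi_\circ^\top t,\,t)$, $t\in\R^d$. On this hyperplane,
\[
y_i-x_i^\top\vt=(y_i-y_\circ)-(\xi_i-\xi_\circ)^\top t .
\]
For a given $t$ with $\Phi_j>0$, exactly $2r\Phi_j/\rho$ indices in $I_j$ have absolute residual at most $r$. Apply the claim to $\eta=\xi_i-\xi_\circ$, with $i$ uniform over these indices. By (\ref{count}),
\[
\Phi_j\le CT_j\mathcal D+C\ell\rho/r=CT_j\mathcal D+C\eps^\gamma .
\]
Considering which term is larger, we get $\Phi_j^p\le CT_j\Phi_j^d\mathcal D+C\eps^{\gamma p}$. By the definition of $\mathcal D$,
\[
\Phi_j^d\mathcal D=\rho^d\sum_{i_1,\dots,i_d\in I_j}\big|\det(\xi_{i_1}-\xi_\circ,\dots,\xi_{i_d}-\xi_\circ)\big|\prod_{l=1}^db\big(y_{i_l}-y_\circ-(\xi_{i_l}-\xi_\circ)^\top t\big).
\]
By a linear change of variables, each nonzero summand has integral one over $t\in\R^d$. Consequently, uniformly in $I_j$, $\xi_\circ$ and $y_\circ$,
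\begin{equation}\label{radon}
\int_{|t|\le2\sqrt p+2}\Phi_j^p\,dt\le CT_j(\rho L_j)^d+C\eps^{\gamma p}\lesssim T_j\eps^{p-1}.
\end{equation}

(d) \emph{Conclusion.} In (\ref{smooth}), expand $\Phi_1$. For each $i\in I_1$, replace the first coordinate of $\vt$ by $u=y_i-x_i^\top\vt$. For fixed $u$, the remaining integral is over the hyperplane with $(\xi_\circ,y_\circ)=(\xi_i,y_i-u)$. There are at most $p-1$ other factors. H\"older's inequality on a bounded domain, (\ref{radon}) and (\ref{scales}) show that (\ref{smooth}) is
\[
\lesssim\eps\prod_{j=2}^kT_j^{1/p}\eps^{1-1/p}=\frac{\eps T_k}{T_1}=\eps^\gamma T_k .
\]
This completes the proof. \done

We next pass from selections of records to arbitrary summaries.

\medskip
\textbf{Lemma A4.} Let $1\le k\le p$. Let $\mathcal A$ be a fixed set of $k$-tuples of distinct indices in $\{1,\dots,M\}$, whose $j$th coordinate takes at most $2pT_j/\rho$ values. Put
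\[
U(\vt)=\rho^k\sum_{(i_1,\dots,i_k)\in\mathcal A}\ \prod_{j=1}^kh_\vt(z_{i_j}).
\]
If a statistic $G$ has at most $2^S$ values and $S\le\eps/\rho$, then
\[
E\big\langle1,|E(U\mid G)|\big\rangle\lesssim\eps^\gamma T_k+\sqrt{\eps r}\,\Pi .
\]

\emph{Proof.} For each value $g$ of $G$, let $F_g(\vt)$ be the sign of $E\{U(\vt)\mid G=g\}$. These are nonrandom functions, and the left side equals $E\langle F_G,U\rangle\le E\max_g|\langle F_g,U\rangle|$.

Color the indices independently and uniformly with $k$ colors, and retain the tuples in which $i_j$ has color $j$ for every $j$. The average of the resulting sum over colorings is $k^{-k}U$. By convexity, at the cost of a constant factor we may assume that $\mathcal A\subset J_1\times\dots\times J_k$, with the $J_j$ as in Lemma A3.

Set $L_1=\lceil\eps/\rho\rceil$ and $L_j=\lceil L_1+\ell(L_1+\dots+L_{j-1})\rceil$, so that $\rho L_j\lesssim\eps$. Let $\chi_j$ range over the vectors in $\{0,\pm1\}^{J_j}$ with at most $L_j$ nonzero entries. There are at most $(2M+1)^{L_j}\le N^{L_j}$ of them. For $0\le j\le k$ define
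\[
D_j=E\max_{g,\chi_1,\dots,\chi_j}\Big|\rho^k\sum_{\mathcal A}\chi_1(i_1)\cdots\chi_j(i_j)\Big\langle F_g,\prod_{l=1}^kh(z_{i_l})\Big\rangle\Big| .
\]
We need to bound $D_0$. Lemma A3 gives $D_k\lesssim\eps^\gamma T_k+r\Pi$.

To compare $D_{j-1}$ with $D_j$, condition on the records outside $J_j$. The index $v=(g,\chi_1,\dots,\chi_{j-1})$ has at most $\exp(L_j)$ values. For each $v$, the sum in $D_{j-1}$ has the form $\sum_{i\in J_j}\zeta_{v,i}$, with $\zeta_{v,i}=\rho\langle F_{v,i},h(z_i)\rangle$. The function $F_{v,i}$ is fixed by the conditioning and satisfies
\[
|F_{v,i}(\vt)|\le W(\vt):=\prod_{l\ne j}\Big(\rho\sum_{i'\in J_l}|h_\vt(z_{i'})|\Big).
\]
The summands are conditionally independent and centered. By Lemma A2, their total variance is at most $C\rho T_j\mathcal E(W)$. The maximum defining $Z$ in Lemma A1 is exactly the additional maximum over $\chi_j$. That lemma and Jensen's inequality therefore give
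\[
D_{j-1}\le CD_j+C\{\rho L_jT_j\,E\mathcal E(W)\}^{1/2}.
\]
By independence and Lemma A2,
\[
E\{W(\vt)W(\vt')\}\le\prod_{l\ne j}C\{T_l^2+\rho T_l\Gamma_1(\vt-\vt')\}\le C\{1+\rho\Gamma_1(\vt-\vt')\}^{p-1}\prod_{l\ne j}T_l^2 .
\]
The last part of Lemma A2 now gives $E\mathcal E(W)\lesssim r\prod_{l\ne j}T_l^2$. Thus $D_{j-1}\lesssim D_j+\sqrt{\eps r}\,\Pi$. Iterate this $k$ times and use $r\le\eps$. \done

\emph{Proof of Proposition A.} For each $1\le k\le p$, divide $\{1,\dots,M\}$ into consecutive \emph{$k$-periods} of length $\lceil T_k/\rho\rceil$, the last possibly shorter. Write $h_t=h_\vt(z_t)$. Put $\bar U_{0,t}=1$ for all $t$ and $\bar U_{k,0}=0$ for $k\ge1$. For $k,t\ge1$ define
\[
U_{k,t}=\bar U_{k,t-1}+\rho h_t\bar U_{k-1,t-1},\qquad
\bar U_{k,t}=\begin{cases}0&\text{if $t$ ends a $k$-period},\\ U_{k,t}&\text{otherwise}.\end{cases}
\]
Thus $U_{k,t}$ is a sum of terms $\rho^kh_{i_1}\cdots h_{i_k}$ with $i_1<\dots<i_k\le t$. In each term, $i_j$ and $i_{j+1}$ share a $j$-period, and $i_k$ and $t$ share a $k$-period. The index $i_j$ has at most $\sum_{l\ge j}\lceil T_l/\rho\rceil\le2pT_j/\rho$ possible values. By Lemma A4,
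\begin{equation}\label{piece}
E\big\langle1,|E(U_{k,t}\mid G_t)|\big\rangle\lesssim T_k\big(\eps^\gamma+\sqrt{\eps r}\,\Pi\big).
\end{equation}

Let $H_t=\sum_{k=0}^p\bar U_{k,t}$ and $\Lambda_t=\prod_{t<i\le M}(1+\rho h_i)$. The recursion gives
\[
H_{t-1}(1+\rho h_t)-H_t=\rho h_t\bar U_{p,t-1}+\sum_{k:\ t\text{ ends a $k$-period}}U_{k,t}.
\]
Multiply by $\Lambda_t$ and sum over $t$. Since $H_0=H_M=1$, we obtain the exact identity
\begin{equation}\label{telescope}
\Lambda_0-1=\sum_{t=1}^M\rho\,\bar U_{p,t-1}h_t\Lambda_t+\sum_{k=1}^p\ \sum_{t\text{ ends a $k$-period}}U_{k,t}\Lambda_t .
\end{equation}

We now use the one-pass property. Suppose that $U$ depends only on $z_1,\dots,z_t$ and that $V$ depends only on later records. Given $G_t$, the pair $(V,G_M)$ is independent of $U$. Hence $E(UV\mid G_M)=E\{E(U\mid G_t)V\mid G_M\}$. Since $V$ is independent of $G_t$,
\[
E|E(UV\mid G_M)|\le E|E(U\mid G_t)|\cdot E|V| .
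\]
We have $E|\Lambda_t|=1$, $E|h_t\Lambda_t|\le2$ and $dP_\vt/dP_\circ=E(\Lambda_0\mid G_M)$. There are at most $M\rho/T_k+1$ periods of order $k$, and $T_p=1$. Apply the last inequality to each term of (\ref{telescope}), average over $\vt$, and use (\ref{piece}). The average total variation distance is
\[
\lesssim(M\rho+T_1)\big(\eps^\gamma+\sqrt{\eps r}\,\Pi\big).
\]
Finally, $T_1\eps^\gamma=\eps$ and $M\rho+T_1\le2\eps^{-\gamma}$. Substituting the values of $r$ and $\Pi$ proves the proposition. \done

\subsection*{A.4. Proof of Theorem 3}

Let $\tau=\max(\sqrt{t_N},1/\ell)$ and $D=\tau/\sqrt N$. Take $\beta=D\vt$ with $\vt$ uniform on $B$. We show that the success probability, averaged over this prior, tends to zero.

(a) \emph{Reduction to a shorter stream.} Change the mean of every ordinary response to zero. The Kullback--Leibler divergence between the two stream laws is at most $ND^2/32=\tau^2/32\to0$. Do the same in each precise batch with two or more observed responses. The probability that such a batch occurs is at most
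\[
K\,\frac mN\binom n2q^2=\frac{(n-1)mq}2\to0 .
\]
Both changes are negligible in total variation. After them, only precise batches with exactly one observed response depend on $\beta$.

Let $q_1=nq(1-q)^{n-1}$. For large $N$, the standard normal density times $1-m/N$ exceeds $1/4$ on $[-D/2,D/2]$. The law of a batch is therefore a mixture of three components:
\begin{itemize}
\item with weight $q_1m/N$, a precise batch with one observed response;
\item with weight $q_1D/4$, a batch with one observed response, which is uniform on $[-D/2,D/2]$ and independent of the covariates;
\item with the remaining weight, a law that does not depend on $\beta$.
\end{itemize}
Call a batch \emph{active} if it comes from one of the first two components. Condition on the seed, the set of active batches and the contents of all other batches. Within active batches, also condition on the position of the observed record and the covariates of the unobserved records. The joint law of these quantities does not depend on $\beta$.

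The remaining variables $z=(\xi,Y/D)$ of the $M$ active batches are i.i.d. With probability $1-\rho$ such a variable has law $\nu$. Otherwise its response is $x^\top\vt+se$. Here
\[
s=\frac\sigma D,\qquad \rho=\frac{m}{m+\tau\sqrt N/4}\in\Big[\frac1{\sqrt N},\frac{4m\ell}{\sqrt N}\Big].
\]
With probability tending to one, $M\le\sqrt N$ and $M\rho\le2m$. Under the conditioning, the summaries after the active batches evolve by deterministic maps as in A.3. The estimate is a function of the last of these summaries.

(b) \emph{Choice of parameters.} Set $\eps=m^{-1/\gamma}\ell^{-C_1}$, with $C_1\ge1$ to be chosen. Then $r\le4m^2\ell^{2+\gamma C_1}/\sqrt N$. Since $m\le N^{1/8}$, all of (\ref{range}) holds for large $N$, and $r/s\ge N$. Moreover, $S\le S_*\ell^{-C_1-2}$ implies $S\le\eps/\rho$.

Conditioning the errors $se$ on $[-r,r]$ changes the law of the stream by $o(1)$ in total variation. One record then has density $1-\rho+\rho a(y-x^\top\vt)$ with respect to $\nu$. The chi-square divergence of $1+\rho h_\vt$ from this density is at most
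\[
\frac{\rho^2}{1-\rho}\int\{b(y-x^\top\vt)-1\}^2d\nu\le\frac{\rho^2}r .
\]
Since $M\rho^2/r\le1/\ell$, we may replace the law of each record by $(1+\rho h_\vt)\nu$, again at total cost $o(1)$.

(c) \emph{Application of Proposition A.} The power of $\ell$ hidden in the proposition does not depend on $C_1$. Its first two terms sum to at most $3\ell^{-C_1}$, so their contribution vanishes for a large enough $C_1$. Up to a power of $\ell$, the third term is at most
\[
N^{-1/4}m^{\kappa_p},\qquad \kappa_p=2+\frac{(p-1)(p-\gamma)-1/2}{\gamma}.
\]
We have $\kappa_2=2$ and $\kappa_3=99/38<3$. For $p\ge4$, the inequality $(1-1/p)^p\le1/\mathrm e$ gives $(p-\gamma)/\gamma<0.59$, and hence $\kappa_p<2+0.59(p-1)<p$. By C3, the third term tends to zero as a power of $N$.

We may therefore replace $P_\vt$ by $P_\circ$ at average cost $o(1)$. Under $P_\circ$ the estimate is independent of $\vt$, so
\[
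P\big(|\check\beta/D-\vt|\le t_N/\tau\big)\le C(t_N/\tau)^p\le Ct_N^{p/2}\to0 .
\]
These bounds are uniform in the conditioned quantities on the event $M\le\sqrt N$, $M\rho\le2m$. Averaging proves the theorem. \done

\subsection*{A.5. Proof of Theorem 4}

Step 1 and the modified Step 2 use a fraction $o_p(1)$ of the batches. As before, we may assume that $|\tilde\beta-\beta|\le R$ and that all observed records have $|e|\le\ell$.

An ordinary batch qualifies for the buffer with probability at most $Cq^2R^2$. The expected number of such batches is at most $CKq^2R^2\le C\ell^2$. With probability tending to one, they fill less than half of the buffer.

Every precise batch with at least two observed responses qualifies. The number of such batches in the modified step is binomial, with mean at least
\[
\frac K{\sqrt{mq}}\cdot\frac mN\,q^2=\frac{\sqrt{mq}}n\to\infty .
\]
The buffer thus contains at least $p+1$ precise records with probability tending to one. By Lemma 1 the anchors are precise, and the last paragraph of A.2 gives (\ref{oracle}). The buffer uses $O(\ell^3)$ words of $O(\ell)$ bits. \done

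\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andoni, A., McGregor, A., Onak, K. \& Panigrahy, R. (2008). Better bounds for frequency moments in random-order streams. arXiv:0808.2222.

Boucheron, S., Bousquet, O. \& Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9.

Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P. \& Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. \emph{STOC}.

Busemann, H. (1953). Volume in terms of concurrent cross-sections. \emph{Pacific Journal of Mathematics}, 3.

Chierichetti, F., Dasgupta, A., Kumar, R. \& Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{SODA}.

Compton, S. \& Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

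Compton, S. \& Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{STOC}. arXiv:2312.02417.

Crouch, M., McGregor, A., Valiant, G. \& Woodruff, D. P. (2016). Stochastic streams: sample complexity vs.\ space complexity. \emph{ESA}.

Drury, S. W. (1984). Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. \emph{Illinois Journal of Mathematics}, 28.

Garg, S., Hastings, J., Pabbaraju, C. \& Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Garg, S., Kothari, P. K., Liu, P. \& Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. \emph{RANDOM}.

Han, Y., Shetty, A. \& Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Ledoux, M. \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

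Liang, Y. \& Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{COLT}.

Lovett, S. \& Zhang, J. (2023). Streaming lower bounds and asymmetric set-disjointness. \emph{FOCS}.

Luo, L. \& Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{Journal of the Royal Statistical Society B}, 82.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society}, 109.

Neyman, J. \& Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16.

Oberlin, D. M. \& Stein, E. M. (1982). Mapping properties of the Radon transform. \emph{Indiana University Mathematics Journal}, 31.

Pensia, A., Jog, V. \& Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. \emph{Information and Inference}, 11.

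Quan, M. \& Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Schifano, E. D., Wu, J., Wang, C., Yan, J. \& Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics}, 58.

Sharan, V., Sidford, A. \& Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. \emph{STOC}. arXiv:1904.08544.

Zhang, X., Lin, L. \& Wang, Q. (2023). Updatable estimation in generalized linear models with missing response. arXiv:2310.04774.
\par}

\end{document}
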